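# Exact Minimax Optimality of Bayes Predictive Density Estimates from Discrete Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic clustered discrete priors give Gaussian predictive densities that are asymptotically minimax over sparse means under Kullback–Leibler loss. We ask whether a discrete prior can be exactly minimax over the whole parameter space, and how many atoms this takes. No discrete prior with product support can. In every dimension $n\ge3$ other discrete priors can, and the least number of atoms within radius $R$ is asymptotic to a constant times $(R^2\log R)^{n/2}$. We identify the constant with that of a cubature problem, which gives its value for $n=8$ and $n=24$. In these two dimensions, every minimax prior with the fewest atoms converges locally to the $E_8$ or Leech lattice with equal weights. The least count is attained by priors that also achieve the sharp sparse minimax risk and are proper in the sparse regime. The usual superharmonicity condition for minimaxity costs exactly $2^{n/2}$ times as many atoms.

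## 1. Introduction and Main Results

Predictive density estimation asks for a full distribution for future data given past data. Let $X\sim N_n(\theta,I)$ be observed and let $Y\sim N_n(\theta,rI)$ be an independent future vector. The ratio $r>0$ is known, and $v=r/(1+r)$. A predictive density estimate (*prde*) $\hat p(y|x)$ has risk

$$\rho(\theta,\hat p)=\mathbb E_\theta\log\frac{\phi_r(Y-\theta)}{\hat p(Y|X)},$$

where $\phi_t$ is the $N(0,tI)$ density. A prior is a nonzero measure $\Pi$ whose marginals $m_t=\Pi*\phi_t$, $0<t\le1$, are finite. Its Bayes *prde* is denoted by $\hat p_\Pi$.

The uniform prior gives $\hat p_{\sf U}(y|x)=\phi_{1+r}(y-x)$. Its constant risk $\rho_{\sf U}=\frac n2\log(1/v)$ is the minimax risk over $\mathbb R^n$ (Liang and Barron, 2004). We call $\Pi$ *minimax* if $\rho(\theta,\hat p_\Pi)\le\rho_{\sf U}$ for every $\theta\in\mathbb R^n$.

The minimax risk is much smaller over the set $\Theta_0[s]$ of vectors with at most $s$ nonzero coordinates. Mukherjee and Johnstone (2015), hereafter MJ15, showed that it satisfies

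$$R^*(\Theta_0[s_n])\sim(1+r)^{-1}s_n\log(n/s_n)\quad\text{as } s_n/n\to0. \tag{1.1}$$

Their optimal rule uses a discrete prior for small observations and switches to $\hat p_{\sf U}$ for large ones. Gangopadhyay and Mukherjee (2019), hereafter GM19, removed the switch. They attained (1.1) with a product prior made of periodically repeated clusters of atoms, all of the same size.

So on sparse vectors, and to first order, a discrete prior can replace the uniform prior. The replacement loses the uniform prior's guarantee on other vectors. If every coordinate of $\theta$ sits at the first positive atom of the GM19 prior, the risk is asymptotic to $(1+r)^{-1}n\log(n/s_n)$, an unbounded multiple of $\rho_{\sf U}$. **Can a discrete prior keep both guarantees, and how many atoms must it have?**

*Main Result.* Let $B_R$ be the open ball of radius $R$ about the origin, and let $\omega_n=|B_1|$. Let $N_\Pi(R)$ be the number of support points of $\Pi$ in $B_R$. We call $\Pi$ *discrete* if $N_\Pi(R)<\infty$ for all $R$.

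The answer involves one geometric constant. Put $\hat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}dx$, and let $\mathcal B$ be the class of Schwartz functions with $\hat f\in C_c^\infty(B_1)$. A *cubature measure* is a positive measure $\mu$ with $\int f\,d\mu=\int f\,dx$ for all $f\in\mathcal B$. Let $a(T)$ be the least number of support points that a cubature measure can have in $Q_T=(0,T)^n$. Translates of cubature measures are cubature measures, so $a(T')\ge\lfloor T'/T\rfloor^na(T)$. Hence

$$\kappa_n:=\lim_{T\to\infty}a(T)/T^n=\sup_Ta(T)/T^n. \tag{1.2}$$

Define

$$\sigma(R)=\Big(\frac{\log R}{2\pi^2v}\Big)^{1/2},\qquad N^*(R)=\kappa_n\,\omega_nR^n\,\sigma(R)^n .$$

**Theorem 1.** *Fix $r\in(0,\infty)$ and let $n\ge3$.*

*(a) Every minimax prior satisfies $\liminf_{R\to\infty}N_\Pi(R)/N^*(R)\ge1$.*

*(b) For each $0\le s\le n-3$ there is a discrete prior $\Pi=\Pi_{n,s}$ such that*

$$\rho(\theta,\hat p_\Pi)<\rho_{\sf U}\ \text{ for all }\theta\in\mathbb R^n,\qquad \lim_{R\to\infty}N_\Pi(R)/N^*(R)=1.$$

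*It is proper when $n-s\ge5$.*

*(c) If $s_n\ge1$ and $s_n/n\to0$, these priors satisfy*

$$\lim_{n\to\infty}\Big\{\sup_{\theta\in\Theta_0[s_n]}\rho(\theta,\hat p_{\Pi_{n,s_n}})\Big\}\Big/R^*(\Theta_0[s_n])=1.$$

Proposition 1 below gives $2^{-n}\omega_n\le\kappa_n\le\omega_n$, together with $\kappa_8=2^{-4}$ and $\kappa_{24}=2^{-24}$. For example, $N^*(R)=R^8(\log R)^4/(6144\,\pi^4v^4)$ when $n=8$.

**Table 1.** Bounds on $\kappa_n$ from Proposition 1. The upper bounds use the lattices $D_3,D_4,D_5,E_6,E_7,E_8$ and the Leech lattice.

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 | 24 |
|---|---|---|---|---|---|---|---|
| lower | 0.523 | 0.308 | 0.164 | 0.080 | 0.036 | $2^{-4}$ | $2^{-24}$ |
| upper | 0.708 | 0.500 | 0.354 | 0.217 | 0.125 | $2^{-4}$ | $2^{-24}$ |

*Background.* The discrete priors of Johnstone (1994) for point estimation, and of GM19 and Mukherjee and Johnstone (2022) for prediction, are optimal over sparse sets in an asymptotic sense. Later work on sparse prediction studies continuous slabs, the horseshoe and adaptation (Ročková, 2023; Zhai and Ročková, 2026).

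Exact minimaxity has a separate literature. Komaki (2001) showed that the harmonic prior improves on $\hat p_{\sf U}$ for $n\ge3$. No improvement is possible for $n\le2$ (Brown, George and Xu, 2008). George, Liang and Xu (2006), hereafter GLX06, extended the criterion of Stein (1981): a prior is minimax if

$$\sqrt{m_t}\ \text{ is superharmonic for all } t\in[v,1]. \tag{1.3}$$

Our construction uses the scale mixtures of Strawderman (1971) and the multiple shrinkage idea of George (1986). Proper minimax multiple shrinkage priors for quadratic loss were recently obtained by Bhagwat, Strawderman and George (2026). We know of no published minimax prior on $\mathbb R^n$ that is discrete.

Minimizing the density of a cubature measure is the Fourier cubature problem of Kuperberg (2006, Section 7). Linear programming bounds for such problems go back to Delsarte, Goethals and Seidel (1977), and we use the auxiliary functions of Cohn and Elkies (2003). Cohen, Cohn and Viazovska (2026) solved the corresponding problem for particle configurations in dimensions 8 and 24; see also Huang (2026). We include the weighted version of this geometric argument for completeness and claim no novelty for it.

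*Discussion.* The clustered prior cannot be made minimax by changing its weights or enlarging its clusters. The obstruction is its product support.

**Theorem 2.** *If $\Pi$ is minimax, then for each $\delta>0$,*

$$\big|\{x\in B_R:\operatorname{dist}(x,\operatorname{supp}\Pi)\ge\delta\}\big|=O(R^{n-2}).$$

*In particular, no prior supported on $A^n$, with $A\ne\mathbb R$ closed, is minimax.*

GM19 impose periodicity and equal weights within clusters by design. In dimensions 8 and 24, economy of atoms forces local versions of both. With $\sigma=\sigma(R)$, define the prior as seen from $x$ by

$$\mu_{x,R}(E)=\sigma^n\,\Pi(x+E/\sigma)/m_1(x). \tag{1.4}$$

Let $\Gamma_8$ and $\Gamma_{24}$ be the unimodular $E_8$ and Leech lattices. Their minimal distances are $t_8=\sqrt2$ and $t_{24}=2$. Let $\mathcal L_n$ be the set of isometric images of the measure $t_n^n\sum_{z\in t_n\Gamma_n}\delta_z$.

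**Theorem 3.** *Let $n\in\{8,24\}$, and let $\Pi$ be any minimax prior with $N_\Pi(R)\sim N^*(R)$. If $x$ is uniform on $B_R$, then $\mathbb P(\mu_{x,R}\in\mathcal U)\to1$ for every neighborhood $\mathcal U$ of $\mathcal L_n$ in the vague topology.*

The priors with fewest atoms cannot be found through condition (1.3).

**Theorem 4.** *Let $n\ge3$. If $\Pi$ is minimax and $\sqrt{m_v}$ is superharmonic, then*

$$\liminf_{R\to\infty}N_\Pi(R)/N^*(R)\ge2^{n/2}.$$

*There is a discrete prior, proper if $n\ge5$, that satisfies (1.3) and has $N_\Pi(R)\sim2^{n/2}N^*(R)$.*

By Stein's criterion, the posterior mean of this last prior is also minimax under quadratic loss.

All our atom counts are limits in $R$ for fixed $n,s,r$, and we claim no uniformity in $n$. The value of $\kappa_n$ for $n\ne8,24$ is not determined here.

## 2. Proof Layout

This section is an overview; full proofs follow in Sections 3–7. Write $P_tf=f*\phi_t$ and

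$$\mathcal S(m)=\frac{2\Delta m}{m}-\frac{|\nabla m|^2}{m^2}=\frac{4\Delta\sqrt m}{\sqrt m}.$$

We use two identities from GLX06:

$$\hat p_\Pi(y|x)=\hat p_{\sf U}(y|x)\,\frac{m_v(vx+(1-v)y)}{m_1(x)}, \tag{2.1}$$

$$\rho(\theta,\hat p_\Pi)-\rho_{\sf U}=P_1\log m_1(\theta)-P_v\log m_v(\theta)=\frac12\int_v^1P_t\mathcal S(m_t)(\theta)\,dt. \tag{2.2}$$

The first holds for all priors, by completing the square. The second follows from it and the heat equation. We apply (2.2) only to priors constructed here, for which $\log m_t$ and its derivatives grow at most polynomially.

For the lower bound, minimaxity forces $m_v$ to be constant up to a relative error of about $1/R$ near most points of $B_R$. Convolution with $\phi_v$ damps frequency $\xi$ by $e^{-2\pi^2v|\xi|^2}$, which equals $1/R$ at $|\xi|=\sigma(R)$. The prior must therefore imitate Lebesgue measure at all lower frequencies, so the limits of (1.4) are cubature measures.

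For the upper bound, we build a continuous prior that attains (1.1) and gains at least $c(1+|\theta|)^{-2}$ over $\rho_{\sf U}$. We then discretize it. This creates a ripple of relative size $o(1/|\theta|)$ in the marginal, which may be far larger than the gain. In (2.2), however, the linear term in the ripple is smoothed a second time, and the remainder is quadratic. Both are $o(|\theta|^{-2})$. Condition (1.3) is pointwise and does not benefit from the second smoothing. This accounts for the factor in Theorem 4.

## 3. Background and Preliminaries

Write $\langle x\rangle=1+|x|$. Constants may depend on $n,s,r$, except in Section 4.3.

Fix $f_0\in\mathcal B$ with $f_0\ge0$ everywhere and $f_0\ge1$ on $B_1$. Integrating its translates shows that every cubature measure satisfies

$$\mu(z+B_1)\le C\quad\text{for all }z. \tag{3.1}$$

It follows that the set of cubature measures is vaguely compact. We will also use the fact that the number of support points in an open set is lower semicontinuous under vague convergence.

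**Lemma 1.** *Let $g$ be a real even Schwartz function with $g(0)>0$, $\hat g\ge0$, and $g\le0$ outside $B_1$. Uniformly over cubature measures, as $T\to\infty$,*

$$\mu(Q_T)=T^n(1+o(1)),\qquad\iint_{Q_T\times Q_T}\hat g(x-y)\,\mu(dx)\mu(dy)\le g(0)T^n(1+o(1)).$$

*Proof.* Fix $\varepsilon>0$. Multiplying $\sqrt g$ by a suitable cutoff supported in $\{g>0\}$ gives a real even $\psi\in C_c^\infty(B_1)$ with $\psi(0)^2=g(0)$ and $g\le\psi^2+\varepsilon e^{-\pi|\xi|^2}$. Let $\mu_T=\mu|_{Q_T}$. Since $\hat\psi*\mu\equiv\psi(0)$, (3.1) gives

$$\hat\psi*\mu_T(x)=\psi(0)1_{Q_T}(x)+O\big((1+\operatorname{dist}(x,\partial Q_T))^{-n-1}\big).$$

Integration proves the first claim. The double integral equals $\int g|\hat\mu_T|^2$, which is at most

$$\|\hat\psi*\mu_T\|_2^2+\varepsilon\iint e^{-\pi|x-y|^2}d\mu_T\,d\mu_T\le g(0)T^n+O_\varepsilon(T^{n-1})+C\varepsilon T^n.\qquad\square$$

We quote the following result. For $n=8,24$ there is a radial Schwartz function $G$ such that:

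- $G(0)=\hat G(0)=1$ and $G(\xi)\le0$ for $|\xi|\ge t_n$;
- $\hat G\ge0$, and $\hat G(x)=0$ only if $|x|^2$ is an even integer that is at least $t_n^2$.

For $n=8$ this is Theorem 3 of Viazovska (2017). For $n=24$ it is in Section 4 of Cohn et al. (2017), where the zero set follows from the strict inequalities of Lemmas A.2–A.3 and the value $\hat G(\sqrt2)=1/156$.

**Proposition 1.** *The constant $\kappa_n$ is at least $\hat g(0)/g(0)$ for every $g$ as in Lemma 1. It is at most the covolume of any lattice with minimal distance one. In particular, $2^{-n}\omega_n\le\kappa_n\le\omega_n$, and $\kappa_n=t_n^{-n}$ for $n=8,24$.*

*Proof.* If $\mu|_{Q_T}$ consists of $N$ atoms, the diagonal terms in Lemma 1 sum to at least $\hat g(0)\mu(Q_T)^2/N$. This gives the lower bound. For the upper bound, Poisson summation shows that the dual lattice, suitably weighted, is a cubature measure.

Taking $g=\zeta*\zeta$, with even $\zeta\in C_c^\infty(B_{1/2})$ approaching $1_{B_{1/2}}$, gives $\kappa_n\ge2^{-n}\omega_n$. The Minkowski–Hlawka theorem gives $\kappa_n\le\omega_n$. For $n=8,24$, use $g(\xi)=G(t_n\xi)$ and the lattice $\Gamma_n/t_n$. $\square$

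## 4. Proof of Theorem 1

### 4.1. Lower bound on the number of atoms

By (2.1), the $L^1$ distance between $\hat p_\Pi(\cdot|x)$ and $\hat p_{\sf U}(\cdot|x)$ is

$$e(x)=\int\phi_{1-v}(w-x)\Big|\frac{m_v(w)}{m_1(x)}-1\Big|\,dw. \tag{4.1}$$

**Lemma 2.** *If $\Pi$ is minimax, then $\int_{B_R}e^2\le CR^{n-2}$ for $R\ge1$.*

*Proof.* Put $c_R=R^2/(1+R^2)$. The prior $N(0,R^2I)$ has Bayes *prde* $\hat p_R(\cdot|x)=N(c_Rx,(r+c_R)I)$. Its Bayes risk is $\frac n2\log(1+c_R/r)\ge\rho_{\sf U}-CR^{-2}$. The excess integrated risk of $\hat p_\Pi$ under this prior therefore satisfies

$$\int\phi_{1+R^2}(x)\,\mathrm{KL}\big(\hat p_R(\cdot|x)\,\|\,\hat p_\Pi(\cdot|x)\big)\,dx\le CR^{-2}.$$

On $B_R$ we have $\phi_{1+R^2}\ge cR^{-n}$ and $\mathrm{KL}(\hat p_R\|\hat p_{\sf U})\le CR^{-2}$. Pinsker's inequality and the triangle inequality finish the proof. $\square$

**Lemma 3.** *Let $\Pi$ be minimax. There are sets $E_R\subset B_R$ with $|E_R|/|B_R|\to1$ that have the following property. If $R_j\to\infty$ and $x_j\in E_{R_j}$, then $(\mu_{x_j,R_j})$ is vaguely relatively compact, and all its limit points are cubature measures.*

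*Proof.* Lemma 2 gives $\int_{B_{2R}}e\le CR^{n-1}$. Let $E_R$ consist of the $x\in B_R$ at which both $e$ and the Hardy–Littlewood maximal function of $e1_{B_{2R}}$ are at most $R^{-1}\log R$. The weak type inequality gives $|B_R\setminus E_R|\le CR^n/\log R$.

Fix $x\in E_R$. Translate and rescale the mass of $\Pi$ so that $x=0$ and $m_1(0)=1$. Put $L=R^\delta$, with $0<\delta<1/(2n+2)$ chosen below. All estimates are for large $R$ and are uniform in $x$.

*Step 1: the marginal is locally constant.* Each cube $z+[0,1]^n$ with $z\in\mathbb Z^n$ and $|z|_\infty\le5L$ contains a point $x_z$ with

$$e(x_z)\le\varepsilon:=CL^nR^{-1}\log R.$$

We take $x_0=0$. By (4.1),

$$\int_{z+[-2,2]^n}|m_v/m_1(x_z)-1|\le C\varepsilon .$$

For adjacent $z,z'$, integration over a common unit cube gives $m_1(x_z)/m_1(x_{z'})=1+O(\varepsilon)$. Chaining from the origin gives $m_1(x_z)=1+O(L\varepsilon)$. Summing over the cubes,

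$$\int_{B_{4L}}|m_v-1|\le L^{2n+2}/R. \tag{4.2}$$

*Step 2: truncation.* Let $\Pi'=\Pi|_{B_{3L}}$ and $m'=\Pi'*\phi_v$. By (4.2), $\Pi'$ has mass at most $CL^n$. Suppose $|w|\le2L$ and $|\theta|\ge3L$. Then $B_{3L}$ contains a unit ball whose points $w'$ satisfy $|w'-\theta|\le|w-\theta|-(L-2)$. Therefore

$$\langle w-\theta\rangle^2\phi_v(w-\theta)\le e^{-L^2/4}\int_{B_{3L}}\phi_v(w'-\theta)\,dw'.$$

Integrating against $\Pi-\Pi'$ yields

$$|m_v-m'|+|\Delta(m_v-m')|\le CL^ne^{-L^2/4}\quad\text{on }B_{2L}. \tag{4.3}$$

*Step 3: deconvolution.* Let $f\in\mathcal B$, and choose $q<1$ so that $\hat f$ and $\hat f_0$ are supported in $B_q$. Put $f_\sigma(u)=\sigma^nf(\sigma u)$. Then $f_\sigma=K*\phi_v$, where

$$\hat K(\xi)=\hat f(\xi/\sigma)\,e^{2\pi^2v|\xi|^2}.$$

Each derivative of $\hat K$ has $L^1$ norm at most $R^{q^2}$ times a power of $\log R$. Hence $|K(w)|\le C_MR^q\langle w\rangle^{-M}$ for every $M$. For $|z|\le L$, split the next integral at $|w|=2L$ and use (4.2)–(4.3):

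$$\Big|\int f_\sigma(\theta-z)\,\Pi'(d\theta)-\int f\Big|=\Big|\int K(w-z)\{m'(w)-1\}\,dw\Big|\le C_MR^q\Big(\frac{L^{2n+2}}R+L^{n-M}\Big). \tag{4.4}$$

This tends to zero if $\delta<(1-q)/(2n+2)$ and $M$ is large.

Let $\mu'$ be the restriction of $\mu_{x,R}$ to $B_{3\sigma L}$. Applied to $f_0$, (4.4) gives $\mu'(z+B_1)\le C$ for $|z|\le\sigma L$, which proves relative compactness. The total mass of $\mu'$ is $O((\sigma L)^n)$. Hence $\int_{|u|>T}|f|\,d\mu'\le C/T+o(1)$. We may therefore pass to a vague limit $\mu$ in (4.4) with $z=0$, obtaining $\int f\,d\mu=\int f$. $\square$

*Proof of Theorem 1(a).* Fix $T$. By Lemma 3 and lower semicontinuity, for large $R$ and every $x\in E_R$, the cube $x+Q_T/\sigma$ contains at least $a(T)$ support points of $\Pi$. Integrating over $x$ gives

$$N_\Pi(R+1)\,(T/\sigma)^n\ge a(T)\,|E_R|.$$

Let $R\to\infty$ and then $T\to\infty$. $\square$

### 4.2. A continuous prior with a risk margin

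Put $d=n-s\ge3$ and $b=d-5/2$. Let $F_b$ be the $\chi^2_b$ distribution function and let $V\sim\chi^2_d$. Since $F_b\ge F_d$, we have $\mathbb E\log F_b(V)\ge-1$. By dominated convergence we can choose $u_0>0$ with

$$\mathbb E\log F_b\big(vV/(v+u_0)\big)\ge-2. \tag{4.5}$$

For $y\in\mathbb R^d$, $\theta\in\mathbb R^n$ and $A\ge1$, define

$$H(y)=\int_{u_0}^\infty\phi_u(y)(1+u)^{1/4}du,\qquad h_0(\theta)=\sum_{|S|=s}H(\theta_{S^c}),$$

$$k(\theta)=(1+|\theta|^2/A^2)^{-(n-9/4)/2},\qquad h=k\,h_0 .$$

The sum is over subsets of $\{1,\dots,n\}$. Let $\ell(\theta)=1+\operatorname{dist}(\theta,\Theta_0[s])$, so that $\ell(\theta)\le\langle\theta\rangle$.

**Lemma 4.** *For $A$ large enough:*

*(i) $|\partial^\alpha h|\le C_\alpha h\,\ell^{-|\alpha|}$ and $h(\theta+z)\le C\langle z\rangle^Ch(\theta)$;*

*(ii) $\mathcal S(P_th)\le-c\,\ell^{-2}$ for $t\in[v,1]$, and $\rho(\theta,\hat p_h)\le\rho_{\sf U}-c\langle\theta\rangle^{-2}$;*

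*(iii) $|\rho(\theta,\hat p_h)-\rho(\theta,\hat p_{h_0})|\le1$ for all $\theta$;*

*(iv) $h$ is integrable if $d\ge5$.*

*Proof.* Constants in this proof do not depend on $A$. Scaling and the bound $|\partial^\alpha\phi_u|\le C_\alpha u^{-|\alpha|/2}\phi_{2u}$ give $H\asymp\langle y\rangle^{-b}$ and $|\partial^\alpha H|\le C_\alpha\langle y\rangle^{-b-|\alpha|}$. Since $\Delta\phi_u=2\partial_u\phi_u$, integration by parts gives

$$-\Delta H\ge\tfrac12\int_{u_0}^\infty\phi_u(y)(1+u)^{-3/4}du\ge c\langle y\rangle^{-b-2}.$$

As $\ell=\min_S\langle\theta_{S^c}\rangle$, it follows that

$$h_0\asymp\ell^{-b},\qquad|\partial^\alpha h_0|\le C_\alpha\ell^{-b-|\alpha|},\qquad-\Delta h_0\ge c\,\ell^{-b-2}. \tag{4.6}$$

These bounds also hold for $P_th_0$, $t\le1$, because $\ell(\theta+z)\le\langle z\rangle\ell(\theta)$.

The function $k$ is superharmonic, since $0<n-9/4\le n-2$. It satisfies $|\partial^\alpha k|\le C_\alpha k\,(A+|\theta|)^{-|\alpha|}$ and $k(\theta+z)\le\langle z\rangle^nk(\theta)$. Together with (4.6), this proves (i).

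Put $f=P_th_0$. Direct calculation gives

$$\mathcal S(kf)=\frac{2\Delta k}{k}+\frac{2\Delta f}{f}-|\nabla\log k-\nabla\log f|^2\le-c\,\ell^{-2}.$$

By the mean value theorem,

$$|\partial^\alpha k(\theta+z)-\partial^\alpha k(\theta)|\le C_\alpha\langle z\rangle^{C_\alpha}A^{-1}k(\theta)\,\ell(\theta)^{-|\alpha|}.$$

Insert this in $P_th-kf=\int\phi_t(z)\{k(\cdot+z)-k\}\,h_0(\cdot+z)\,dz$ to get

$$|\partial^\alpha(P_th-kf)|\le CA^{-1}kf\,\ell^{-|\alpha|},\qquad|\alpha|\le2.$$

Thus $\mathcal S(P_th)=\mathcal S(kf)+O(A^{-1}\ell^{-2})$. With (2.2), this proves (ii). Also $\log P_th=\log k+\log f+O(1/A)$ and $P_t\log k=\log k+O(1/A)$, so (2.2) proves (iii).

Finally, integrating $k(\theta)H(\theta_{S^c})$ over $\theta_S$ leaves $O_A(\langle\theta_{S^c}\rangle^{-(2d-19/4)})$. This is integrable on $\mathbb R^d$ when $d\ge5$. $\square$

### 4.3. Risk at sparse parametric points

**Lemma 5.** *Let $\Lambda=\log(n/s)$ with $s\ge1$. For fixed $r$, as $s/n\to0$,*

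$$\sup_{\theta\in\Theta_0[s]}\rho(\theta,\hat p_{h_0})\le(1-v)s\Lambda+o(s\Lambda).$$

*Proof.* Choose $I\supset\operatorname{supp}\theta$ with $|I|=s$. Let $Z\sim N_n(0,I_n)$ and $V=|Z_{I^c}|^2$. A change of variable gives, for some $\gamma_d>0$,

$$\int_w^\infty\phi_u(y)u^{1/4}du=\gamma_d|y|^{-b}F_b(|y|^2/w).$$

Since $P_tH(y)=\int_{t+u_0}^\infty\phi_u(y)(1+u-t)^{1/4}du$, we obtain

$$P_1H(y)\le\gamma_d|y|^{-b},\qquad P_vH(y)\ge\gamma_d|y|^{-b}F_b\big(|y|^2/(v+u_0)\big). \tag{4.7}$$

Set

$$c_*=\log\gamma_d-\tfrac b2\,\mathbb E\log V,\qquad\Psi_t=\sum_{i\in I}\Big(\Lambda-\frac{\theta_i^2}{2t}\Big)_+ .$$

Every set $S$ of size $s$ can be written uniquely as $(I\setminus J)\cup U$, with $J\subset I$, $U\subset I^c$ and $|U|=|J|$. We bound the two terms of (2.2) separately, uniformly in $\theta$.

*The term at variance $v$.* The function $\log P_vH(y)+|y|^2/(2v)$ is even and convex. Its mean under $N_d(\zeta,vI_d)$ is therefore smallest at $\zeta=0$. With (4.5) and (4.7), this gives

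$$\mathbb E\log P_vH\big((\theta+\sqrt vZ)_{S^c}\big)\ge c_*+\tfrac b2\log\tfrac1v-2-\frac{|\theta_J|^2}{2v}.$$

Take $J=\{i\in I:\theta_i^2<2v\Lambda\}$, and keep only the $\binom d{|J|}\ge(d/s)^{|J|}$ corresponding terms of $P_vh_0$. The arithmetic–geometric mean inequality yields

$$\mathbb E\log P_vh_0(\theta+\sqrt vZ)\ge c_*+\tfrac b2\log\tfrac1v+\Psi_v-O(s). \tag{4.8}$$

*The term at variance $1$.* Let $X=\theta+Z$ and $W_U=|Z_{I^c\setminus U}|^2/V$. Then

$$|X_{S^c}|^2=VW_U+|X_J|^2\ge VW_U(1+|X_J|^2/V).$$

By (4.7), $P_1h_0(X)\le\gamma_dV^{-b/2}\Sigma_1\Sigma_2$, where

$$\Sigma_1=\sum_{J\subset I}e^{|J|\Lambda}\Big(1+\frac{|X_J|^2}V\Big)^{-b/2},\qquad\Sigma_2=\sum_{U\subset I^c,\ |U|\le s}e^{-|U|\Lambda}W_U^{-b/2}.$$

Fix $p\in(0,1)$. For $|U|=j\le s$ and $s/n$ small, the beta moment formula gives

$$\mathbb EW_U^{-pb/2}=\frac{\Gamma(\frac d2)\,\Gamma(\frac{d-j-pb}2)}{\Gamma(\frac{d-j}2)\,\Gamma(\frac{d-pb}2)}\le C_p^{\,s}.$$

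Indeed, the derivative in $j$ of the logarithm of this ratio tends to $-\frac12\log(1-p)$, uniformly on $[0,s]$. By subadditivity of $x^p$,

$$\mathbb E\Sigma_2^p\le C_p^{\,s}e^{(1-p)s\Lambda}(1+s/n)^d\le(eC_p)^se^{(1-p)s\Lambda}.$$

Jensen's inequality gives $\mathbb E\log\Sigma_2\le(1/p-1)s\Lambda+O_p(s)$. Since $p<1$ is arbitrary, $\mathbb E\log\Sigma_2\le o(s\Lambda)$.

Next put $\xi_i=\min(X_i^2/2,\Lambda)$, so that $\sum_{i\in J}\xi_i\le s\Lambda=o(n)$. On the event $|V/d-1|\le d^{-1/4}$,

$$\tfrac b2\log(1+|X_J|^2/V)\ge\sum_{i\in J}\xi_i-o(s\Lambda)\quad\text{for all }J.$$

This event has probability tending to one, and $\log\Sigma_1\le s\Lambda+s\log2$ always. Hence

$$\mathbb E\log\Sigma_1\le\sum_{i\in I}\mathbb E(\Lambda-X_i^2/2)_++o(s\Lambda)\le\Psi_1+o(s\Lambda).$$

The last step holds because $(\Lambda-x^2/2)_+$ is $\sqrt{2\Lambda}$-Lipschitz. We conclude that

$$\mathbb E\log P_1h_0(X)\le c_*+\Psi_1+o(s\Lambda). \tag{4.9}$$

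By (2.2), (4.8) and (4.9), the risk is at most $\frac{n-b}2\log\frac1v+\Psi_1-\Psi_v+o(s\Lambda)$. Here $n-b=s+5/2$, and $(\Lambda-x)_+-(\Lambda-x/v)_+\le(1-v)\Lambda$ for all $x\ge0$. $\square$

### 4.4. Discretization

For a cubature measure $\mu$ and $\sigma\ge2$, let $\mu^\sigma(E)=\sigma^{-n}\mu(\sigma E)$. This measure integrates $f$ exactly when $\hat f\in C_c^\infty(B_\sigma)$. It satisfies (3.1) uniformly in $\sigma$.

**Lemma 6.** *Suppose that $\lambda\ge1$ and $|\partial^\alpha\chi(\theta)|\le C_\alpha\langle\theta-y\rangle^{C_\alpha}\lambda^{-|\alpha|}$ for all $\alpha$. Then for $\tau\in[v,2]$, $|\beta|\le2$ and every $M$,*

$$\Big|\int\partial^\beta\phi_\tau(y-\theta)\,\chi(\theta)\,\{\mu^\sigma(d\theta)-d\theta\}\Big|\le C_M\big\{e^{-2\pi^2\tau(\sigma-2)^2}+(\lambda\sigma)^{-M}\big\}.$$

*The constant does not depend on $y,\lambda,\sigma,\tau$ or $\mu$.*

*Proof.* Take $y=0$. Fix a smooth $\zeta$ that vanishes on $(-\infty,-1]$ and equals one on $[-\frac12,\infty)$. For a Schwartz function $f$, let $f^\sharp$ have Fourier transform $\hat f(\xi)\zeta(|\xi|-\sigma)$. Since $f-f^\sharp$ is integrated exactly, the integration error for $f$ is at most

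$$C\sup_\theta\langle\theta\rangle^{n+1}|f^\sharp(\theta)|\le C\sum_{|\alpha|\le n+1}\int_{|\xi|\ge\sigma-1}|\partial^\alpha\hat f|. \tag{4.10}$$

Split $\chi$ into its Taylor polynomial of degree $M-1$ at zero and a remainder. For the polynomial part of the integrand, $\hat f$ is $e^{-2\pi^2\tau|\xi|^2}$ times a polynomial with bounded coefficients, so (4.10) gives the first term. The remainder part is $\lambda^{-M}$ times a function in a bounded subset of Schwartz space, so (4.10) gives the second. $\square$

We now build a discrete substitute $\nu$ for Lebesgue measure. It has a parameter $\gamma\in\{1,2\}$, with $\gamma=1$ for Theorem 1 and $\gamma=2$ for Theorem 4. Fix a large integer $j_0$, and for $j\ge j_0$ put

$$R_j=2^j,\qquad\sigma_j=\sqrt\gamma\,\sigma(R_j)+3.$$

*Main pieces.* For each $j$, take the open cubes $Q$ of the grid of side $R_j^{1/2}$ that lie in $\{R_j<|\theta|<2R_j\}$ and on which $\ell\ge R_j^{1/2}$. For each such cube choose $\chi_Q\in C_c^\infty(Q)$ with $0\le\chi_Q\le1$ and $|\partial^\alpha\chi_Q|\le C_\alpha R_j^{-|\alpha|/4}$. We require $\chi_Q=1$ at all points of $Q$ at distance at least $R_j^{1/4}$ from $\partial Q$. By (1.2), we can choose $\mu_Q$ of the form $\mu^{\sigma_j}$ with at most $\kappa_n\sigma_j^n|Q|$ support points in $Q$.

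*Remaining pieces.* Fix a nonnegative $\psi\in C_c^\infty((-1,1)^n)$ whose integer translates sum to one. For $z\in\mathbb Z^n$ put

$$\chi_z=\Big(1-\sum_Q\chi_Q\Big)\psi(\cdot-z),\qquad\sigma_z=(R_{j_0}+|z|)^{1/(8n)},\qquad\mu_z=\sigma_z^{-n}\sum_{u\in\mathbb Z^n}\delta_{u/\sigma_z}.$$

Define

$$\nu=\sum_Q\chi_Q\mu_Q+\sum_z\chi_z\mu_z .$$

The cutoffs form a partition of unity, and each unit ball meets a bounded number of their supports. Thus $\nu$ satisfies (3.1) uniformly in $j_0$.

*Counting the atoms.* The cubes meeting $B_R$ are disjoint and lie in $B_{R+\sqrt{nR}}$. In the $j$th shell, $\chi_z\not\equiv0$ only in two cases: $z$ is within $O(R_j^{1/4})$ of a grid face, or it is within $O(R_j^{1/2})$ of $\Theta_0[s]$ or of the shell boundary. There are $O(R_j^{n-1/4})$ such $z$, and each contributes $O(R_j^{1/8})$ atoms. Therefore

$$N_\nu(R)\le\gamma^{n/2}N^*(R)(1+o(1))+O(R^{n-1/8}). \tag{4.11}$$

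**Lemma 7.** *Suppose that $|\partial^\alpha q(\theta)|\le C_\alpha\langle\theta-y\rangle^{C_\alpha}\ell(\theta)^{-|\alpha|}$ for all $\alpha$. Then, uniformly in $y$, $\tau\in[v,2]$ and $|\beta|\le2$,*

$$\Big|\int\partial^\beta\phi_\tau(y-\theta)\,q(\theta)\,\{\nu(d\theta)-d\theta\}\Big|\le\delta(j_0)\,\langle y\rangle^{-\gamma\tau/v},$$

*where $\delta(j_0)\to0$ as $j_0\to\infty$.*

*Proof.* Put $D=R_{j_0}+|y|$ and split the integral using the partition of unity. By (3.1), the pieces whose supports miss $y+B_{D^{1/4}}$ contribute $O(e^{-\sqrt D/8})$ in total.

There remain $O(1)$ cubes $Q$, each with $R_j\asymp D$. Apply Lemma 6 to $q\chi_Q$ with $\lambda=R_j^{1/4}$. Each cube contributes at most

$$C_M\big\{R_j^{-\gamma\tau/v}e^{-4\pi^2v\sigma(R_j)}+R_j^{-M/4}\big\}.$$

There also remain $O(D^{n/4})$ indices $z$, each with $\sigma_z\asymp D^{1/(8n)}$. Lemma 6 with $\lambda=1$ bounds each contribution by $C_MD^{-M/(8n)}$.

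For $M$ large, the total is $o(D^{-\gamma\tau/v})$ as $D\to\infty$. Since $D\ge\max(R_{j_0},\langle y\rangle)$, the lemma follows. $\square$

*Proof of Theorem 1(b) and (c).* Take $\gamma=1$ and $\Pi=h\nu$. Write $h_t=P_th$ and $m_t=h_t(1+\epsilon_t)$ for $t\in[v,1]$. By Lemma 4(i), $h_t\asymp h$. Lemma 7, with $\tau=t$ and $q(\theta)=h(\theta)/h_t(y)$, gives

$$|\epsilon_t(y)|\le\delta(j_0)\langle y\rangle^{-1}. \tag{4.12}$$

The identity $\phi_t(y-x)\phi_t(x-\theta)=\phi_{2t}(y-\theta)\,\phi_{t/2}(x-\frac{y+\theta}2)$ gives

$$P_t\epsilon_t(y)=\int\phi_{2t}(y-\theta)\,q(\theta)\,\{\nu(d\theta)-d\theta\},\qquad q(\theta)=h(\theta)\,\big[P_{t/2}(1/h_t)\big]\Big(\frac{y+\theta}2\Big).$$

By Lemma 4(i), the derivatives of order $\alpha$ of $1/h_t$ and of $P_{t/2}(1/h_t)$ are $O(h^{-1}\ell^{-|\alpha|})$. Moving their argument from $(y+\theta)/2$ to $\theta$ costs a power of $\langle\theta-y\rangle$. So Lemma 7 applies to this $q$, now with $\tau=2t\ge2v$, and

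$$|P_t\epsilon_t(y)|\le\delta(j_0)\langle y\rangle^{-2}. \tag{4.13}$$

For $|\epsilon|\le\frac12$ we have $|\log(1+\epsilon)-\epsilon|\le\epsilon^2$. Thus (2.2), (4.12) and (4.13) imply, for large $j_0$,

$$|\rho(\theta,\hat p_\Pi)-\rho(\theta,\hat p_h)|\le\sum_{t\in\{v,1\}}\big\{|P_t\epsilon_t(\theta)|+P_t(\epsilon_t^2)(\theta)\big\}\le C\delta(j_0)\langle\theta\rangle^{-2}.$$

Choose $j_0$ so that $C\delta(j_0)<\min(c,1)$, where $c$ is the constant in the risk bound of Lemma 4(ii). Then $\rho(\theta,\hat p_\Pi)<\rho_{\sf U}$ everywhere. Part (a) and (4.11) give $N_\Pi(R)\sim N^*(R)$.

By (3.1) and Lemma 4(i), $\Pi(\mathbb R^n)\le C\int h$. Hence $\Pi$ can be normalized when $n-s\ge5$. This proves (b).

Finally, Lemma 4(iii) gives $\rho(\theta,\hat p_\Pi)\le\rho(\theta,\hat p_{h_0})+2$. Since $1-v=(1+r)^{-1}$, Lemma 5 and (1.1) prove (c). $\square$

## 5. Proof of Theorem 2

Let $\Pi_x$ be the posterior law of $\theta-x$ given $X=x$. Then $e(x)=\|\Pi_x*\phi_r-\phi_{1+r}\|_1$. If $\operatorname{dist}(x,\operatorname{supp}\Pi)\ge\delta$, then $\Pi_x(B_\delta)=0$.

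We claim that $e(x)\ge c_\delta>0$ at all such points. Otherwise $e(x_j)\to0$ along a sequence of them. Dividing characteristic functions by that of $\phi_r$ shows that $\Pi_{x_j}$ converges weakly to $N(0,I)$. This is impossible, because $N(0,I)$ charges the open set $B_\delta$. Lemma 2 now gives the volume bound.

If $A\neq\mathbb R$ is closed, then $A^n$ misses an open slab. For small $\delta$, the set in Theorem 2 then has volume at least $cR^{n-1}$ for large $R$, contradicting the bound. $\square$

## 6. Proof of Theorem 3

Let $x$ be uniform on $B_R$. By Lemma 3, every sequence $R\to\infty$ has a subsequence along which $\mu_{x,R}$ converges in law to a random cubature measure $\mu$. It suffices to show that $\mu\in\mathcal L_n$ almost surely.

*Stationarity.* For fixed $u$, the laws of $x$ and $x+u/\sigma$ differ by $o(1)$ in total variation. The measure $\mu_{x+u/\sigma,R}$ is a scalar multiple of $\mu_{x,R}(u+\cdot)$. Both approach the compact set of cubature measures, and distinct cubature measures are never proportional. So the scalar tends to one in probability, and $\mu$ is stationary.

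*Equality in Lemma 1.* The expected number of atoms of $\mu_{x,R}$ in $Q_1$ is at most $N_\Pi(R+1)\sigma^{-n}/|B_R|$, which tends to $\kappa:=t_n^{-n}$. By lower semicontinuity and stationarity, $\mu=\sum_iw_i\delta_{x_i}$ is discrete, with

$$\mathbb E\,\#\{i:x_i\in Q_1\}\le\kappa .$$

Use Lemma 1 with $g(\xi)=G(t_n\xi)$, for which $g(0)=1$ and $\hat g(0)=\kappa$. Take expectations, divide by $T^n$ and let $T\to\infty$. Stationarity and $\hat g\ge0$ give

$$\mathbb E\sum_{x_i\in Q_1}w_i=1,\qquad\mathbb E\sum_{x_i\in Q_1}\sum_jw_iw_j\,\hat g(x_i-x_j)\le1 .$$

These three relations imply

$$\kappa\,\mathbb E\sum_{x_i\in Q_1}(w_i-\kappa^{-1})^2+\mathbb E\sum_{x_i\in Q_1}\sum_{j\ne i}w_iw_j\,\hat g(x_i-x_j)\le1-2+1=0 .$$

Almost surely, therefore, all weights equal $t_n^n$ and $\hat g(x_i-x_j)=0$ for all $i\ne j$.

*Identifying the lattice.* We follow Cohn and Elkies (2003, Section 8). The points $y_i=(x_i-x_1)/t_n$ have density one, by Lemma 1. Their squared mutual distances are even integers that are at least $t_n^2$. By polarization, they generate an even integral lattice $\Gamma$ of full rank.

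Such a lattice has density at most one. Hence $\Gamma$ is unimodular, and the $y_i$ have full density in it. Every vector of $\Gamma$ is then a difference $y_i-y_j$, so its minimal distance is at least $t_n$. The classical uniqueness theorems (Conway and Sloane, 1999) show that $\Gamma$ is isometric to $\Gamma_n$.

Thus $\mu$ is dominated by a member of $\mathcal L_n$. The difference is a positive measure that annihilates every translate of $f_0$, so it is zero. $\square$

## 7. Proof of Theorem 4

*Lower bound.* Put $u=\log m_v$, so that $\mathcal S:=\mathcal S(m_v)=2\Delta u+|\nabla u|^2\le0$. Take $\chi\in C_c^\infty(B_{3R})$ with $\chi=1$ on $B_{2R}$ and $|\nabla\chi|\le C/R$. Then

$$\int\chi^2(|\mathcal S|+|\nabla u|^2)=4\int\chi\,\nabla\chi\cdot\nabla u\le\tfrac12\int\chi^2|\nabla u|^2+8\int|\nabla\chi|^2 .$$

Since $2\Delta m_v/m_v=\mathcal S+|\nabla u|^2$, it follows that

$$\int_{B_{2R}}|\Delta m_v|/m_v\le CR^{n-2}.$$

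Shrink the set $E_R$ of Lemma 3 by also requiring the maximal function of $1_{B_{2R}}|\Delta m_v|/m_v$ to be at most $R^{-2}\log R$. We still have $|E_R|/|B_R|\to1$.

Use the notation of the proof of Lemma 3. The mass bound on $\Pi'$ and (4.3) give $m_v\le CL^n$ on $B_{2L}$. Using (4.3) again,

$$\int_{B_{2L}}|\Delta m'|\le L^{2n+2}R^{-2},\qquad\|\Delta m'\|_1\le CL^n .$$

Let $\hat f\in C_c^\infty(B_{q\sqrt2}\setminus\{0\})$ with $q<1$. Then $f_\sigma=\Delta(K*\phi_v)$, where

$$\hat K(\xi)=-\frac{\hat f(\xi/\sigma)\,e^{2\pi^2v|\xi|^2}}{4\pi^2|\xi|^2},\qquad|K(w)|\le C_MR^{2q}\langle w\rangle^{-M}.$$

As in (4.4), for small $\delta$ and large $M$,

$$\Big|\int f_\sigma\,d\Pi'\Big|=\Big|\int K\,\Delta m'\Big|\le C_MR^{2q}\big(L^{2n+2}R^{-2}+L^{n-M}\big)\to0=\int f .$$

Together with Lemma 3, this shows that every limit $\mu$ integrates $f$ exactly whenever $\hat f\in C_c^\infty(B_{\sqrt2})$. By dilation, $\mu$ has at least $a(\sqrt2\,T)$ support points in $Q_T$. The counting argument for Theorem 1(a) now gives the factor $2^{n/2}$.

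*Upper bound.* Take $s=0$, $\gamma=2$ and $\Pi=h\nu$. Lemma 7 gives

$$|\partial^\beta(m_t-h_t)(y)|\le\delta(j_0)\,h_t(y)\langle y\rangle^{-2},\qquad|\beta|\le2,\quad t\in[v,1].$$

The ratios $\partial^\beta h_t/h_t$ are bounded, so $\mathcal S(m_t)=\mathcal S(h_t)+O(\delta(j_0)\langle y\rangle^{-2})$. By Lemma 4(ii), this is negative when $j_0$ is large. Thus (1.3) holds, and $\Pi$ is minimax by (2.2). The count follows from (4.11) and the lower bound. Propriety for $n\ge5$ follows as in Theorem 1. $\square$

## References

Bhagwat, P., Strawderman, W. E. and George, E. I. (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.

Brown, L. D., George, E. I. and Xu, X. (2008). Admissible predictive density estimation. *Ann. Statist.* 36, 1156–1170.

Cohen, A., Cohn, H. and Viazovska, M. (2026). The stealthiest particle configurations in 8 and 24 dimensions. arXiv:2609.03121.

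Cohn, H. and Elkies, N. (2003). New upper bounds on sphere packings I. *Ann. of Math.* 157, 689–714.

Cohn, H., Kumar, A., Miller, S. D., Radchenko, D. and Viazovska, M. (2017). The sphere packing problem in dimension 24. *Ann. of Math.* 185, 1017–1033.

Conway, J. H. and Sloane, N. J. A. (1999). *Sphere Packings, Lattices and Groups*, 3rd ed. Springer.

Delsarte, P., Goethals, J. M. and Seidel, J. J. (1977). Spherical codes and designs. *Geom. Dedicata* 6, 363–388.

Gangopadhyay, U. and Mukherjee, G. (2019). Sparse minimax optimality of Bayes predictive density estimates from clustered discrete priors. arXiv:1905.09451. See also *Electron. J. Stat.* 15 (2021), 1636–1660.

George, E. I. (1986). Minimax multiple shrinkage estimation. *Ann. Statist.* 14, 188–205.

George, E. I., Liang, F. and Xu, X. (2006). Improved minimax predictive densities under Kullback–Leibler loss. *Ann. Statist.* 34, 78–91.

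Huang, X. (2026). Polynomial spaces are locally Paley–Wiener: spectral geometry and sampling redundancy. arXiv:2611.25844.

Johnstone, I. M. (1994). On minimax estimation of a sparse normal mean vector. *Ann. Statist.* 22, 271–289.

Komaki, F. (2001). A shrinkage predictive distribution for multivariate normal observables. *Biometrika* 88, 859–864.

Kuperberg, G. (2006). Numerical cubature from Archimedes' hat-box theorem. *SIAM J. Numer. Anal.* 44, 908–935.

Liang, F. and Barron, A. (2004). Exact minimax strategies for predictive density estimation, data compression, and model selection. *IEEE Trans. Inform. Theory* 50, 2708–2726.

Mukherjee, G. and Johnstone, I. M. (2015). Exact minimax estimation of the predictive density in sparse Gaussian models. *Ann. Statist.* 43, 937–961.

Mukherjee, G. and Johnstone, I. M. (2022). On minimax optimality of sparse Bayes predictive density estimates. *Ann. Statist.* 50, 81–106.

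Ročková, V. (2023). Adaptive Bayesian predictive inference in high-dimensional regression. arXiv:2309.02369.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1135–1151.

Strawderman, W. E. (1971). Proper Bayes minimax estimators of the multivariate normal mean. *Ann. Math. Statist.* 42, 385–388.

Viazovska, M. (2017). The sphere packing problem in dimension 8. *Ann. of Math.* 185, 991–1015.

Zhai, P. S. and Ročková, V. (2026). Horseshoe predictive inference. arXiv:2604.16661.
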